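# Uplift vs. predictive modeling: how large an experiment settles the question?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking individuals by their predicted outcome requires no experiment, and is sometimes as profitable as any uplift model could be. We determine, up to constant factors, how much randomized data is needed to find out whether this is the case. The causal profit is linear in $d$ known functions of the features, whose distribution is known but arbitrary. Given a set of treatment rates, we test whether the predictive ranking is optimal at all of them, or can be beaten by $\epsilon$ at one of them. For small $\epsilon$, the minimax number of treated individuals is of order
$$\frac1{\epsilon^2}\Big(\sqrt d+\frac{\eta\,d}{\log^3d}\Big),$$
where $\eta$ is the length of the longest gap in the set of rates. The question thus costs $d/(\epsilon^2\log^3d)$ for one campaign and only $\sqrt d/\epsilon^2$ for the whole profit curve, whereas training the uplift model costs $d/\epsilon^2$. We obtain the sharp detection threshold at every sample size, and show that it undergoes a transition governed by the mutual information between the features and the outcome.

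**Keywords:** Uplift modeling, Profit measure, Minimax testing, Mutual information

## 1 Introduction

A company that wants to retain its customers can contact those most likely to leave, or those whose behavior the contact would change most. The first strategy is the predictive approach, and historical records suffice to implement it. The second is uplift modeling. It aims at the right quantity, but it requires an experiment and its estimates are noisy.

Verhelst et al. (2023) ask when the second strategy outperforms the first. They define a measure of profit and show by simulation that the answer depends on the variance of the estimators, the costs, the distribution of the potential outcomes, and the mutual information between features and outcome. They advise practitioners to estimate these parameters before adopting uplift modeling.

This advice raises a statistical problem. The obvious way to learn whether an uplift model would help is to train one and evaluate it. If it loses, however, either the predictive ranking was already optimal or the experiment was too small. One would like to separate these explanations without paying for the large experiment.

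We show that this is possible and determine its cost. The cost depends on the treatment rates under consideration through a single number, the length of the longest interval containing none of them. Our contributions are the following:

- The minimax threshold for detecting that a predictive ranking can be outperformed, at every sample size and for an arbitrary set of treatment rates (Section 4.1). The upper bound holds for every feature distribution, without tail, smoothness or margin conditions.
- The dependence of this threshold on the mutual information. Below a critical level, the cost drops from nearly linear in $d$ to $\sqrt d$ (Section 4.2).
- A separation between detection and learning: a gain can be reliably detected while every learner collects a vanishing fraction of it (Section 4.3).

Section 2 gives the setting, Section 3 defines the testing problem, and Section 4 states the results. Limitations and earlier work are discussed in Sections 5 and 6, and Section 7 concludes. Appendices A and B contain the proofs.

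## 2 Background

### 2.1 Notation

We use the profit framework of Verhelst et al. (2023). An individual has features $\mathbf x$, a binary treatment $\mathbf t$ and binary potential outcomes $\mathbf y_0,\mathbf y_1$, with $S_t(x)=P(\mathbf y_t=1\mid\mathbf x=x)$. Outcome $y$ under treatment $t$ has a known value $\mathrm{CB}_{yt}(x)$, scaled to lie in $[0,1]$. The *individual causal profit* is
$$\pi(x)=\mathbb E[\mathrm{CB}_{\mathbf y_1 1}(x)-\mathrm{CB}_{\mathbf y_0 0}(x)\mid\mathbf x=x]\in[-1,1].$$
The *unitary value assumption* is the case $\mathrm{CB}_{yt}=1-y$, in which $\pi$ is the uplift $S_0-S_1$.

An experiment provides $n$ iid triples $(\mathbf x,\mathbf y,\mathbf t)$. The treatment is assigned at random with known probability $p\le1/2$.

| Notation | Definition |
|---|---|
| $\mathbb E_x$, $\lVert\cdot\rVert_q$ | Expectation and $L^q$ norm over the features only |
| $\mathbb I[\cdot]$, $\mathbb I_X$ | Indicator of an event, of a set $X$ |
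| $u_+$, $u_-$ | $\max(u,0)$, $\max(-u,0)$ |
| $\rho$, $\tau$ | Treatment rate of a campaign, threshold |
| $\sigma^2=d/(np)$ | Order of the variance of the uplift estimator |
| $I(\mathbf x;\mathbf y_t)$ | Mutual information, in nats |
| $c$, $C$ | Positive universal constants, which may change between lines |

*Table 1: Mathematical notation.*

### 2.2 Uplift and predictive approaches

The *predictive approach* ranks individuals by a score fitted on separate data, typically an estimate of $S_0$. We condition on this score and assume nothing about its quality. Let $r(x)\in[0,1]$ be the resulting rank, with the highest scores first. Ties are broken by an independent coordinate appended to $x$, so $r(\mathbf x)$ is uniform. A campaign with treatment rate $\rho$ targets $\{r\le\rho\}$ and has causal profit $\mathbb E_x[\pi\,\mathbb I[r\le\rho]]$.

We make two assumptions. First, the distribution of $\mathbf x$ is known, an idealization of having a large customer base. Second,
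$$\pi(x)=\theta^\top\phi(x)$$
for an unknown $\theta\in\mathbb R^d$ and a known square-integrable dictionary $\phi$, normalized so that $\mathbb E_x[\phi\phi^\top]=\mathrm{Id}$. The dictionary may consist of raw features, splines, or indicators of segments. No model is imposed on $S_0$. Throughout, $d$ exceeds a universal constant.

The transformed outcome
$$\mathbf z=\mathrm{CB}_{\mathbf y\mathbf t}(\mathbf x)\Big(\frac{\mathbf t}p-\frac{1-\mathbf t}{1-p}\Big)$$
satisfies $\mathbb E[\mathbf z\mid\mathbf x]=\pi(\mathbf x)$ and $\mathbb E[\mathbf z^2\mid\mathbf x]\le2/p$. The *uplift approach*, in its cost-sensitive form, ranks individuals by an estimate of $\pi$. The estimate $\hat\pi(x)=n^{-1}\sum_j\mathbf z_j\phi(\mathbf x_j)^\top\phi(x)$ is unbiased and satisfies $\mathbb E\|\hat\pi-\pi\|_2^2\le2\sigma^2$.

## 3 Added value of uplift modeling

### 3.1 Definition and properties

**Definition 1.** The *added value* at treatment rate $\rho$ is
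$$\Delta(\rho)=\sup_\alpha\mathbb E_x[\pi\alpha]-\mathbb E_x[\pi\,\mathbb I[r\le\rho]],$$
where $\alpha$ ranges over targeting rules with values in $[0,1]$ and $\mathbb E_x\alpha=\rho$. For a nonempty closed set $R\subseteq[0,1]$, let $\Delta(R)=\sup_{\rho\in R}\Delta(\rho)$.

Let $\kappa_\rho(x)$ equal $1$ if $r(x)\le\rho$ and $-1$ otherwise, and put
$$\Phi(\rho,\tau)=\mathbb E_x\big[(\kappa_\rho(\pi-\tau))_-\big].$$
We write $\Delta_g$ and $\Phi_g$ when $\pi$ is replaced by another function $g$.

**Result 1.**

*(a) We have $\Delta(\rho)=\min_{|\tau|\le1}\Phi(\rho,\tau)$. In particular, $\Delta(\rho)\le\|\pi-\mathbb E_x\pi\|_1$, and $|\Delta(\rho)-\Delta_g(\rho)|\le\|\pi-g\|_1$ for $|g|\le1$.*

*(b) At rate $\rho$, the expected profit of ranking by $\hat\pi$, minus the profit of the predictive approach, lies between $\Delta(\rho)-\sqrt2\sigma$ and $\Delta(\rho)$.*

*Proof.* For every feasible $\alpha$ and every $\tau$,
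$$\mathbb E_x[\pi(\alpha-\mathbb I[r\le\rho])]=\mathbb E_x[(\pi-\tau)(\alpha-\mathbb I[r\le\rho])]\le\Phi(\rho,\tau).$$
Equality holds when $\tau$ is an upper $\rho$-quantile of $\pi$ and $\alpha=\alpha^*$ targets the largest values of $\pi$. This gives (a). If $\hat\alpha$ targets the largest values of $\hat\pi$, then
$$0\le\mathbb E_x[\pi(\alpha^*-\hat\alpha)]\le\mathbb E_x[(\pi-\hat\pi)(\alpha^*-\hat\alpha)]\le\|\pi-\hat\pi\|_2,$$
which gives (b). ∎

If $\Delta(\rho)=0$, no model outperforms the predictive approach at rate $\rho$. If $\Delta(\rho)>0$, uplift modeling outperforms it once the training set is large enough.

**Example 1.** Four groups of equal size, listed by decreasing churn risk, have causal profits $0.02$, $0.06$, $0.01$ and $0$. A campaign on half of the customers selects the two best groups, so $\Delta(1/2)=0$. A campaign on a quarter selects the wrong group, and $\Delta(1/4)=0.01$.

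### 3.2 The testing problem

**Definition 2.** An added value $\epsilon$ is *detectable* if some test based on the experiment rejects with probability at most $0.05$ in every population with $\Delta(R)=0$, and with probability at least $0.95$ in every population with $\Delta(R)\ge\epsilon$.

We call $\Delta(R)=0$ the null hypothesis. The test may use the *design*, meaning the feature distribution, $r$, $\phi$ and $\mathrm{CB}$.

**Definition 3.** The *gaps* of $R$ are the connected components of $(0,1)\setminus R$. The *mesh* $\eta$ is the length of a longest gap, or $0$ if there is none.

## 4 Detecting the added value

### 4.1 Influence of the treatment rates

For $\lambda>0$, define
$$\Lambda(\lambda)=\min\{1,\sqrt\lambda\}\,\min\Big\{1,\frac{\log(e+\lambda)}{\log d}\Big\}^2 .$$
Terms carrying a factor $\eta$ are read as zero when $\eta=0$.

**Theorem 1.** *Let*
$$\epsilon^*=\min\{1,\sigma d^{-1/4}\}+\eta\,\Lambda\Big(\frac{\sigma^2\log d}\eta\Big).$$

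*(i) For every design, the added value $C\epsilon^*$ is detectable.*

*(ii) Suppose that $R$ meets $[\rho_0,1-\rho_0]$, where $\rho_0>0$. There is a design for which $c\rho_0\epsilon^*$ is not detectable. In this design the dictionary consists of segment indicators, the values are unitary, and the predictive score is exactly $S_0$.*

We always have $\Lambda(\lambda)\le C\sqrt\lambda/\log^2d$, and the two sides have the same order when $\lambda\le1$. Therefore
$$np\asymp\frac1{\epsilon^2}\Big(\sqrt d+\frac{\eta\,d}{\log^3d}\Big)\tag{1}$$
treated individuals always suffice to detect $\epsilon$. For fixed $\rho_0$, this number is also necessary when $\epsilon\le c\rho_0\eta/\log^2d$, or when $\eta=0$ and $\epsilon\le c\rho_0$.

| Treatment rates | Treated individuals needed |
|---|---|
| One fixed rate | $d/(\epsilon^2\log^3d)$ |
| All rates up to a fixed budget below 1 | $d/(\epsilon^2\log^3d)$ |
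| $1/k,2/k,\dots,(k-1)/k$ | $\sqrt d/\epsilon^2+d/(k\epsilon^2\log^3d)$ |
| All rates | $\sqrt d/\epsilon^2$ |

*Table 2: Minimax order of the experiment size for small $\epsilon$.*

Theorem 1 also covers larger gains. For one rate and a small fixed $\epsilon$, the required size is $d^{1-\Theta(\sqrt\epsilon)}$ as $d\to\infty$.

### 4.2 Influence of the mutual information

**Theorem 2.** *Assume unitary values, and restrict attention to populations with $I(\mathbf x;\mathbf y_0)\le I$ and $I(\mathbf x;\mathbf y_1)\le I$, for a given $I\in(0,1]$. Let*
$$\epsilon^*(I)=\min\{\sqrt I,\sigma d^{-1/4}\}+\min\Big\{\sqrt{\eta I},\ \eta\,\Lambda\Big(\frac{\sigma^2\log d}\eta\Big)\Big\}.$$
*Part (i) of Theorem 1 holds with $\epsilon^*(I)$ in place of $\epsilon^*$. So does part (ii), provided that $\eta=0$ or that some longest gap has $0$ or $1$ as an endpoint.*

The last condition holds in every row of Table 2. Up to constants, there are three regimes:

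- If $I\ll\epsilon^2$, an added value of $\epsilon$ cannot occur.
- If $\epsilon^2\ll I\ll\epsilon^2/\eta$, it can occur, and detecting it takes $\sqrt d/\epsilon^2$ treated individuals.
- If $I\gg\epsilon^2/\eta$, the bound on the information gives no help, and the cost is that of Theorem 1.

For small $\epsilon$ and a fixed fine grid of rates, a constant factor in the mutual information can thus change the cost by a factor of order $\sqrt d/\log^3d$.

### 4.3 Detection vs. learning

**Result 2.** *Let $\rho\in[\rho_0,1-\rho_0]$ and $0<a\le1/8$. There are a design and a prior on populations such that $\Delta(\rho)\ge\rho_0a/4$ with probability at least $0.99$, while every learner gains on average at most $C\rho_0a^2/\sigma$ over the predictive approach.*

Take $\rho\in R$ and let $a$ be a large multiple of $\epsilon^*/\rho_0$, with $n$ large enough that $a\le1/8$. The test of Theorem 1 then detects the added value. For fixed $\rho_0$, any learner using the same data collects only a fraction $O(d^{-1/4}+\sqrt\eta\log^{-3/2}d)$ of it.

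### 4.4 How the test works

We give the intuition before the proofs. By Result 1, the added value is an average of $u_-$, where $u=\kappa_\rho(\pi-\tau)$. The kink at zero makes this average hard to estimate. A test needs only a *majorant* of $u_-$ whose average is easy to estimate and is small under the null hypothesis.

Consider $d$ segments, each observed with noise $\sigma$. Averaging over segments compensates for a variance inflated by a small power of $d$. This allows polynomials of degree $L\asymp\log d$ on a window of width $a=\sigma\sqrt{\log d}$. Such polynomials approximate a kink only to accuracy $a/L$. A majorant, however, may be very large for $u<0$, and a Chebyshev polynomial then keeps it of order $a/L^2=\sigma/\log^{3/2}d$ for $u\ge0$. Lemma 5 shows that the same variance reduction occurs for every feature distribution.

When $R$ has a small mesh, the null hypothesis also confines $\pi$ between its averages on nearby intervals of ranks. Where these averages are close, majorants of degree two and four suffice. Where they are far apart, $\pi$ moves quickly away from $\tau$. The Chebyshev majorant therefore matters only on a share of order $\eta$ of the population.

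## 5 Discussion and limitations

Enlarging $R$ makes the null hypothesis stronger and the alternative broader. Theorem 1 shows that the first effect dominates, which suggests testing the whole curve first. If the predictive ranking passes, there is evidence that no model gains $\epsilon$ at any budget. If it fails, deciding whether the loss occurs at one particular budget can require almost $\sqrt d$ times more data.

Result 2 bears on empirical comparisons. A trained uplift model may show almost no advantage on data that already prove the predictive ranking suboptimal.

The analysis has several limitations. The feature distribution is known, and the linear model for $\pi$ is exact. The lower bounds concern the worst design, so particular designs may be easier. They match the upper bounds up to the factor $\rho_0$, and are not claimed to be sharp when all rates in $R$ approach $0$ or $1$. Finally, the constants are large, and the tests would need calibration before practical use.

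## 6 Related work

### 6.1 On uplift vs. predictive approaches

Ascarza (2018) and Devriendt et al. (2021) give empirical evidence in favor of uplift modeling. Fernández-Loría and Provost (2022), Verhelst et al. (2023) and Philipona et al. (2026) explain how a lower variance can favor outcome-based models. These works compare the approaches on given data sets or for given population parameters. They do not determine how much data the comparison requires.

### 6.2 On the value of targeting

The minimax regret of learning a targeting rule is of order $\sqrt{d/n}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Estimating the optimal value can be cheaper. Kong et al. (2020) need $\sqrt d/\epsilon^2$ samples with Gaussian features. Lee et al. (2023) treat sub-Gaussian features through unbiased estimates of polynomials, at a cost exponential in $1/\epsilon$. Our Lemma 5 uses estimates of the same type.

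With segments and Gaussian noise, value estimation amounts to estimating an $\ell_1$ norm (Lepski et al., 1999; Cai and Low, 2011; Koch et al., 2026). For unrestricted means, its error is of order $\sigma/\sqrt{\log d}$. Our threshold for one rate is smaller by a factor $\log d$.

Gail and Simon (1985) and Li and Brunskill (2026) test whether personalization improves on a constant treatment. Bastani et al. (2026) show, for a restricted class of learners, that establishing the existence of an improving policy can be easier than finding one. Their framework allows abstention and differs from ours.

### 6.3 On minimax tests of inequalities

The closest results concern one-sided hypotheses in Gaussian models. Juditsky and Nemirovski (2002) show by moment matching that testing positivity or monotonicity is as hard as estimation, up to logarithms. For the orthant in Euclidean distance, Blanchard et al. (2018) obtain a lower bound that already contains the factor $\log^{-3/2}d$, and an upper bound with no logarithmic gain. Our second lower bound adapts this idea, with explicit priors that also control the mutual information. Our upper bound shows that this factor is attained for the profit, under every design.

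The rate $\sigma d^{-1/4}$ is classical for a simple null hypothesis (Ingster and Suslina, 2003). It also appears in tests of monotonicity of a distribution when $\epsilon$ is not too small (Acharya et al., 2015). The growth of Chebyshev polynomials outside their interval is used for support estimation by Wu and Yang (2019). To our knowledge, the matching upper bounds for arbitrary designs, the dependence on the mesh, and the transition in the mutual information are new.

## 7 Conclusion

Whether uplift modeling can outperform a predictive ranking can be decided from an experiment too small to train a competitive uplift model. For small gains, the necessary size is given by (1). It is nearly linear in the dimension for one campaign. It is of order $\sqrt d$ for the whole profit curve, or for a grid of rates when the mutual information is low enough. Extending these results to unknown feature distributions and nonlinear models remains open.

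## Appendix A. Proofs of the upper bounds

We assume that $\operatorname{Var}\pi(\mathbf x)\le2I$. This always holds with $I=1$, and $\epsilon^*(1)=\epsilon^*$. It also holds in Theorem 2, since Pinsker's inequality gives $\operatorname{Var}S_t(\mathbf x)\le I(\mathbf x;\mathbf y_t)/2$. It therefore suffices to detect $C\epsilon^*(I)$ under this assumption. Statements about $\pi(x)$ are understood almost surely.

### A.1 Batches and bins

Split the data into 20 batches whose sizes are independent Poisson variables with mean $m=n/2000$. By Markov's inequality, the data run out with probability at most $0.01$. We count this as a failure and otherwise argue as if the data were unlimited. Put
$$v=2/p,\qquad A=\mathbb E[\mathbf z^2\phi\phi^\top]\preceq v\,\mathrm{Id},\qquad s^2=vd/m=4000\sigma^2.$$
Batch $i$ gives $\hat\theta_i=m^{-1}\sum_j\mathbf z_j\phi(\mathbf x_j)$ and $\hat\pi_i=\hat\theta_i^\top\phi$. The error $\xi_i=\hat\theta_i-\theta$ has mean zero and covariance $A/m$. By Bessel's inequality,
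$$\operatorname{Var}\big(\mathbb E_x[g\hat\pi_i]\big)\le(v/m)\|g\|_2^2\quad\text{for every fixed }g.\tag{2}$$

Let $B=\lfloor\min\{1/\eta,\sqrt d\}\rfloor$. Fix a tolerance $\gamma\ge10sd^{-1/4}$, to be chosen later, and put $H=B\gamma$. Note that $v/m\le\gamma^2/(100\sqrt d)$.

For $1\le b\le B$, *bin* $b$ is the set $\{(b-1)/B<r\le b/B\}$. Let $\mu_b$ be the mean of $\pi$ on this bin, and let $\hat\mu_b$ be the mean of $\hat\pi_1$ on it, clipped to $[-1,1]$. Write $\hat\mu$ for the corresponding step function, $e_b=|\hat\mu_b-\mu_b|$, and $\delta=\pi-\hat\mu$.

By (2), $\mathbb Ee_b^2\le Bv/m$. Markov's inequality shows that, with probability at least $0.98$,
$$\|\hat\pi_1-\pi\|_2\le10s,\qquad\frac1B\sum_be_b^2\le\gamma^2.\tag{3}$$
We condition on batch 1 and assume (3) from now on. In particular, $e_b\le H$.

Call bin $b$ *interior* if $3\le b\le B-2$. On such a bin, define
$$W_b=|\hat\mu_{b-2}-\hat\mu_{b+2}|,\qquad V=\frac{\delta^2}{W_b+\gamma}+W_b+\gamma\ \ge|\delta|.$$
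For a union $\mathcal S$ of interior bins, let $V(\mathcal S)=\mathbb E_x[V\mathbb I_{\mathcal S}]$.

**Lemma 1.** *Assume the null hypothesis.*

*(a) If $b'\ge b+2$, all values of $\pi$ on bin $b$ are at least as large as all its values on bin $b'$.*

*(b) If the intervals $[\mu_{b+2},\mu_{b-2}]$ of the bins in $\mathcal S$ all lie in one interval of length $K$, then $V(\mathcal S)\le12K/B+39\gamma$.*

*Proof.* (a) The closed interval $[b/B,(b+1)/B]\subset(0,1)$ has length at least $\eta$, so it contains some $\rho\in R$. By Result 1, $\Phi(\rho,\tau)=0$ for some $\tau$. This threshold separates the values on the two bins.

(b) Put $o_b=\mu_{b-2}-\mu_{b+2}$ and $\bar e_b=e_{b-2}+e_b+e_{b+2}$. By (a), $\pi\in[\mu_{b+2},\mu_{b-2}]$ on bin $b$. Hence $|\delta|\le o_b+e_b\le W_b+\bar e_b$. Since also $W_b\le o_b+\bar e_b$,
$$V\le3W_b+2\bar e_b^2/\gamma+\gamma\le3o_b+4\bar e_b^2/\gamma+3\gamma.$$
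The open intervals $(\mu_{b+2},\mu_{b-2})$ are disjoint within each residue class of $b$ modulo 4, so the sum of $o_b$ over $\mathcal S$ is at most $4K$. Finally, (3) gives $B^{-1}\sum_b\bar e_b^2\le9\gamma^2$. ∎

Let $\hat V(\mathcal S)$ be obtained from $V(\mathcal S)$ by replacing $\delta^2$ with $(\hat\pi_2-\hat\mu)(\hat\pi_3-\hat\mu)$.

**Lemma 2.** *Let $(\mathcal S_l)$ be unions of interior bins, determined by batch 1, such that each bin belongs to at most five of them. With probability at least $0.99$, for all $l$,*
$$|\hat V(\mathcal S_l)-V(\mathcal S_l)|\le V(\mathcal S_l)/2+600\gamma.$$

*Proof.* Let $\omega_l$ equal $1/(W_b+\gamma)$ on each bin $b$ of $\mathcal S_l$ and zero elsewhere. Let $M_l=\mathbb E_x[\omega_l\phi\phi^\top]$. Then $0\preceq M_l\preceq\mathrm{Id}/\gamma$ and $\sum_l\operatorname{tr}M_l\le5d/\gamma$, so $\sum_l\operatorname{tr}M_l^2\le5d/\gamma^2$. The estimation error equals
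$$\mathbb E_x[\omega_l\delta\phi]^\top(\xi_2+\xi_3)+\xi_2^\top M_l\xi_3.$$
Its three terms are centered and uncorrelated. By (2), its variance is at most
$$\frac{2v}m\|\omega_l\delta\|_2^2+\frac{v^2}{m^2}\operatorname{tr}M_l^2\le\frac{2\gamma V(\mathcal S_l)}{\sqrt d}+\frac{\gamma^4}d\operatorname{tr}M_l^2.$$
By Chebyshev's inequality, the claim fails for $l$ with probability at most
$$\frac1{600\sqrt d}+\frac{\gamma^2\operatorname{tr}M_l^2}{600^2d}.$$
At most $5B\le5\sqrt d$ of the sets are nonempty, so these probabilities sum to less than $0.01$. ∎

**Lemma 3.** *An added value $C\big(sd^{-1/4}+\min\{1/B,\sqrt{I/B}\}\big)$ is detectable.*

*Proof.* Take $\gamma=10sd^{-1/4}+\min\{1/B,\sqrt{I/B}\}$, and let $\mathcal S$ consist of all interior bins. The other bins have mass at most $4/B$. Since $|\delta|\le2$ and $\|\delta\|_2\le\sqrt{2I}+\gamma$, they contribute at most $C\gamma$ to $\|\delta\|_1$. By Result 1,
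$$|\Delta(R)-\Delta_{\hat\mu}(R)|\le V(\mathcal S)+C\gamma.$$

Let $Z=\Delta_{\hat\mu}(R)+\hat V(\mathcal S)$. On the event of Lemma 2, $\Delta(R)\le2Z+C\gamma$. All the $\mu_b$ lie in an interval of length $2\min\{1,\sqrt{2IB}\}$. Under the null hypothesis, Lemma 1 therefore gives $V(\mathcal S)\le C\gamma$, and so $Z\le C_1\gamma$ for a universal $C_1$. The test rejects when $Z>C_1\gamma$. ∎

### A.2 Smooth majorants

For a small universal constant $c_0$, put
$$\lambda=Bs^2\log d,\qquad a=\min\{1,\sqrt\lambda\},\qquad L=\Big\lfloor\frac{c_0\log d}{\log(e+\lambda)}\Big\rfloor.$$
In Sections A.2 and A.3 we assume $L\ge1$. We set $h=a/L^2$, so that $h\le C\Lambda(\lambda)$.

**Definition 4.** An entire function $F$ of exponential type, real on $\mathbb R$, is *admissible* if
$$\sum_{k\ge1}\frac{(Bs^2)^{k-1}}{k!}\sup_{[-2,2]}|F^{(k)}|^2\le d^{1/4}.$$

**Lemma 4.** *There are admissible functions $f$ and $\chi_\ell$, for every $\ell\ge h$, such that on $[-2,2]$*
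$$u_-\le f(u)\le\frac{Ch^3}{(h+|u|)^2}+d^{1/4}u_-,\qquad(|u|-\ell)_+\le\chi_\ell(u)\le\frac{Cu^4}{\ell^3}.$$

*Proof.* Let $T_L$ be the Chebyshev polynomial of degree $L$, and consider the polynomial
$$Q(w)=\frac{1-T_L(1-w)}{L^2w}.$$
The identity $T_L(\cos\vartheta)=\cos L\vartheta$ gives $0\le Q(w)\le\min\{1,2/(L^2w)\}$ on $(0,1]$. For $w\le0$ we have $Q(w)\ge1$, because $T_L$ is convex on $[1,\infty)$ and $T_L'(1)=L^2$. The maximum principle gives $|Q|\le C^L$ on the complex disc $|w|\le2$.

Define
$$\psi_a(u)=\int_0^{u/a}\frac{\sin^2w}{w^2}\,dw\ \Big/\int_0^\infty\frac{\sin^2w}{w^2}\,dw.$$
This entire function has exponential type $2/a$. On $\mathbb R$ it is odd, increasing and bounded by one. For $u>0$,
$$c\min\{1,u/a\}\le\psi_a(u)\le u/a,\qquad1-\psi_a(u)\le a/u,\qquad u\psi_a'(u)\le1.$$

*Construction of $f$.* Take $\psi=\psi_a$ if $\lambda\le1$, and $\psi(u)=u/2$ if $\lambda>1$. Let
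$$q=\big[(1-\psi)\,Q(\psi)\big]^4,\qquad f(u)=\int_u^2q(w)\,dw.$$
We have $q\ge0$, and $1\le q\le C^L$ on $[-2,0]$. Thus $f\ge u_-$.

On $(0,2]$ we have $q(u)\le C\min\{1,(h/u)^4\}$. Indeed, for $u\le a$ we have $Q(\psi(u))\le Ch/u$. For $u>a$ we have $Q(\psi(u))\le C/L^2$ and $1-\psi(u)\le2a/u$. Integration gives the claimed upper bound for $u\ge0$. For $u<0$ it follows from $f(u)\le Ch+C^L|u|$, when $c_0$ is small.

*Construction of $\chi_\ell$.* If $\lambda>1$, take $\chi_\ell(u)=u^4/\ell^3$. Otherwise put $a'=\max\{a,\ell\}$ and take
$$\chi_\ell(u)=u\,\psi_{a'}(u)^3/\psi_{a'}(\ell)^3.$$
In both cases $\chi_\ell\ge0$, and $\chi_\ell(u)\ge|u|$ for $|u|\ge\ell$. In the second case $\psi_{a'}(\ell)\ge c\ell/a'\ge c/L^2$. This gives the upper bound, and also $|\chi_\ell'|\le CL^6$ on $\mathbb R$.

*Admissibility.* Let $F$ be $f$ or $\chi_\ell$. If $\lambda\le1$, then $F'$ has exponential type at most $8L/a$ and is bounded by $C^L$ on $\mathbb R$. Bernstein's inequality states that an entire function of exponential type $\beta$, bounded by $M$ on $\mathbb R$, has derivative bounded by $\beta M$ on $\mathbb R$ (Boas, 1954, Chapter 11). Hence $|F^{(k)}|\le C^L(8L/a)^{k-1}$. The sum in Definition 4 is then at most $C^{2L}\exp(64L^2/\log d)$.

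If $\lambda>1$, then $F'$ is a polynomial of degree at most $4L$, bounded by $C^L$ on the disc $|u|\le3$. Cauchy's estimate gives $|F^{(k)}|\le(k-1)!\,C^L$ on $[-2,2]$. As $4L\le\log d$, the sum is at most
$$C^{2L}\sum_{j=0}^{4L}j!\,(Bs^2)^j\le C^{2L}(4L+1)\lambda^{4L}.$$
Both bounds are at most $\exp(Cc_0\log d)$, which is at most $d^{1/4}$ for small $c_0$. ∎

The next lemma removes any need for conditions on the features. Put
$$w(x)=\max\{1,|\phi(x)|/\sqrt{dB}\},$$
where $|\cdot|$ is the Euclidean norm. Since $\mathbb E_x|\phi|^2=d$,
$$\mathbb E_x\big[w\,\mathbb I[w>1]\big]\le1/B.\tag{4}$$

**Lemma 5.** *For each $x$, fix measurably a function $F_x$ from a finite family of admissible functions, a sign $\kappa(x)$, and a number $g(x)\in[-1,1]$. From one batch, the quantity*
$$G=\mathbb E_x\big[wF_x\big(\kappa(\pi-g)/w\big)\big]$$
*can be estimated without bias and with variance at most $2s^2d^{-3/4}$.*

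*Proof.* Let
$$\zeta_j(x)=\kappa(x)\,\mathbf z_j\,\phi(\mathbf x_j)^\top\phi(x)/w(x),$$
whose mean is $\bar\zeta=\kappa\pi/w$. Put $u_0=-\kappa g/w$ and $u=u_0+\bar\zeta\in[-2,2]$. Summing over all subsets $J$ of the batch, define
$$\hat F_x=\sum_JF_x^{(|J|)}(u_0(x))\prod_{j\in J}\frac{\zeta_j(x)}m,\qquad\hat G=\mathbb E_x[w\hat F_x].$$
The expected number of subsets of size $k$ is $m^k/k!$. Taylor's formula thus gives $\mathbb E\hat F_x=F_x(u(x))$.

Let primes denote evaluation at a second point $x'$, and put
$$\Gamma=\frac{\mathbb E[\zeta_1\zeta_1']}m=\frac{\kappa\kappa'\,\phi^\top A\phi'}{m\,ww'}.$$
Split a pair of subsets into their intersection and their two differences, of sizes $k,i,j$. The expected number of such triples is $m^{k+i+j}/(k!\,i!\,j!)$. Therefore
$$\begin{aligned}\mathbb E[\hat F_x\hat F_{x'}]&=\sum_{k,i,j}\frac{\Gamma^k\,\bar\zeta^{\,i}\,(\bar\zeta')^j}{k!\,i!\,j!}F_x^{(k+i)}(u_0)F_{x'}^{(k+j)}(u_0')\\&=\sum_{k\ge0}\frac{\Gamma^k}{k!}F_x^{(k)}(u)F_{x'}^{(k)}(u').\end{aligned}$$
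This is an instance of the Poisson covariance identity of Last and Penrose (2011). The series converge absolutely and uniformly in $x,x'$, because the derivatives grow at most exponentially in their order and $\mathbb E\zeta_1^2\le vdB$. Consequently,
$$\operatorname{Var}\hat G=\sum_{k\ge1}\frac1{k!}\,\mathbb E_{x,x'}\big[ww'\,\Gamma^kF_x^{(k)}(u)F_{x'}^{(k)}(u')\big].$$

By (2), the term $k=1$ is at most $d^{1/4}v/m$. For the other terms, we use
$$|\Gamma|\le Bs^2,\qquad\mathbb E_{x,x'}[ww'\Gamma^2]\le\frac{\operatorname{tr}A^2}{m^2}\le\frac vm\,s^2.$$
Bound $|\Gamma|^k$ by $\Gamma^2(Bs^2)^{k-2}$ and apply the Cauchy–Schwarz inequality to the sum over $k$. By admissibility, the terms with $k\ge2$ total at most $d^{1/4}v/(mB)$. Since $v/m=s^2/d$, the result follows. ∎

### A.3 The main test

**Lemma 6.** *An added value $C(sd^{-1/4}+h/B)$ is detectable.*

*Proof.* Take $\gamma=10sd^{-1/4}+h/B$, so that $H\ge h$.

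*Step 1: finitely many rates.* For each interval $[(j-1)/d,j/d]$ that meets $R$, keep the smallest and the largest point of $R$ in it. This gives a set $R'$ of at most $2d$ rates. For $\rho\in R$, let $\rho_1\le\rho\le\rho_2$ be the points kept from the first interval containing $\rho$. Define
$$\Delta^{\rm loc}_g(\rho)=\min_{|\tau|\le1}\mathbb E_x\big[(\kappa_\rho(g-\tau))_-\,\mathbb I[\rho_1<r\le\rho_2]\big].$$
We claim that
$$\Delta^{\rm loc}_\pi(\rho)\le\Delta(\rho)\le\Delta(\rho_1)+\Delta(\rho_2)+\Delta^{\rm loc}_\pi(\rho).\tag{5}$$
The first inequality is immediate. For the second, let $\tau$ be the median of minimizing thresholds for the three terms on the right. Each $x$ enters at least two of these terms with the sign $\kappa_\rho(x)$. The median lies between their two thresholds, so one of their integrands is at least $(\kappa_\rho(\pi-\tau))_-$ at $x$. Integrating proves (5).

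By (3) and the Cauchy–Schwarz inequality, we also have
$$|\Delta^{\rm loc}_{\hat\pi_1}(\rho)-\Delta^{\rm loc}_\pi(\rho)|\le10s/\sqrt d\le\gamma.$$

*Step 2: finitely many thresholds.* For $\rho\in R'$, the set $\{\tau\in[-1,1]:\Phi_{\hat\pi_1}(\rho,\tau)\le10s\}$ is a closed interval, by convexity. Let $\mathcal T_\rho$ consist of $d+1$ equally spaced points in it, endpoints included. If the interval is empty, so is $\mathcal T_\rho$.

Under the null hypothesis, (3) shows that the interval contains a zero of the convex function $\Phi(\rho,\cdot)$, and that this function is at most $20s$ on the interval. Moving from the zero toward the farther endpoint, we find $\tau\in\mathcal T_\rho$ with
$$\Phi(\rho,\tau)\le40s/d\le4\gamma d^{-1/4}.\tag{6}$$

*Step 3: a majorant of the added value.* Call a bin *flat* if it is interior and $W_b\le3H$. For $l\in\mathbb Z$, let $\mathcal S_l$ be the union of the flat bins with $|\hat\mu_b-lH|\le2H$. Each bin belongs to at most five of these sets.

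Fix $\rho$ and $\tau$, and let $l=\lfloor\tau/H\rfloor$. Put $u=\kappa_\rho(\pi-\tau)$ and $\tilde u=\kappa_\rho(\hat\mu-\tau)$. Partition the population into three sets:

- $\mathcal S_l$;
- the set $X$ of points with $w=1$ in the other flat bins, on which $|\tilde u|>H$;
- the remainder $Y$.

Define
$$\begin{aligned}G(\rho,\tau)&=\mathbb E_x[\chi_{|\tilde u|}(\delta)\,\mathbb I_X]+\mathbb E_x[wf(u/w)\,\mathbb I_Y],\\ \Psi(\rho,\tau)&=2\,\mathbb E_x[\tilde u_-\mathbb I_{\rm flat}]+V(\mathcal S_l)+G(\rho,\tau).\end{aligned}$$
Since $|u-\tilde u|=|\delta|$, we have $u_-\le2\tilde u_-+(|\delta|-|\tilde u|)_+$. We use this on $\mathcal S_l$ and $X$, and we use $wf(u/w)\ge u_-$ on $Y$. With $V\ge|\delta|$ and Lemma 4, this shows that in every population
$$\Psi(\rho,\tau)\ge\Phi(\rho,\tau)\ge\Delta(\rho).\tag{7}$$

*Step 4: under the null hypothesis, (6) implies $\Psi(\rho,\tau)\le C\gamma$.* On a flat bin, the interval $[\mu_{b+2},\mu_{b-2}]$ contains $\mu_b$ and has length at most $5H$. It therefore lies within $6H$ of $\hat\mu_b$, and $|\delta|\le6H$ on the bin. Lemma 1(b) then gives
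$$V(\mathcal S)\le C\gamma\tag{8}$$
for every union $\mathcal S$ of flat bins whose $\hat\mu_b$ lie in an interval of length $4H$. In particular, $V(\mathcal S_l)\le C\gamma$. We now bound the other three terms.

On a bin where $\kappa_\rho$ is constant, Jensen's inequality bounds $\tilde u_-$ by $e_b$ plus the mean of $u_-$ on the bin. At most one bin is cut by $\rho$. If that bin is flat, then $\tilde u_-\le u_-+6H$ on it. Thus
$$\mathbb E_x[\tilde u_-\mathbb I_{\rm flat}]\le\Phi(\rho,\tau)+7\gamma.$$

On the flat bins with $jH<|\tilde u|\le(j+1)H$, where $j\ge1$, Lemma 4 gives
$$\chi_{|\tilde u|}(\delta)\le C|\delta|/j^3\le CV/j^3.$$
Apply (8) on each side of $\tau$ and sum over $j$. The integral over $X$ is at most $C\gamma$.

On $Y$ we use the upper bound on $f$. Its second term contributes at most $d^{1/4}\Phi(\rho,\tau)\le4\gamma$. On $\{w>1\}$, its first term contributes at most $Ch/B\le C\gamma$, by (4). The remaining points of $Y$ have $w=1$ and lie in bins that are not flat.

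For any closed interval $\mathcal J$ of length $H$, the set $\{\pi\in\mathcal J\}$ meets at most eight non-flat bins in positive measure. To see this, let $b_1$ and $b_2$ be the first and last bins that it meets in positive measure. Lemma 1(a) gives $\mu_b\in\mathcal J$ for $b_1+2\le b\le b_2-2$. Since all $e_b\le H$, every bin with $b_1+4\le b\le b_2-4$ is flat.

The remaining points with $jH\le|u|<(j+1)H$ therefore have mass at most $16/B$. As $h\le H$, their total contribution is at most
$$\sum_{j\ge0}\frac{16}B\cdot\frac{CH}{(1+j)^2}\le C\gamma.$$

*Step 5: the test.* There are at most $4d^2$ pairs with $\rho\in R'$ and $\tau\in\mathcal T_\rho$, all determined by batch 1. For each pair, $G(\rho,\tau)$ has the form required by Lemma 5, with $F_x=0$ on $\mathcal S_l$. By Chebyshev's inequality, one batch estimates it within $\gamma$, except with probability $d^{-1/4}$.

Let $\hat G(\rho,\tau)$ be the median of the estimates from the 17 remaining batches. Its error exceeds $\gamma$ only if nine of them fail, which has probability at most $2^{17}d^{-9/4}$. For large $d$, all the medians are therefore accurate with probability at least $0.99$.

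Define $\hat\Psi$ by substituting $\hat V(\mathcal S_l)$ and $\hat G$ in $\Psi$, whose first term is known. Using Lemma 2 as well, we have for all pairs
$$\tfrac12\Psi-C\gamma\le\hat\Psi\le\tfrac32\Psi+C\gamma.$$
Let
$$Z=\sup_{\rho\in R}\Delta^{\rm loc}_{\hat\pi_1}(\rho)+\max_{\rho\in R'}\min_{\tau\in\mathcal T_\rho}\hat\Psi(\rho,\tau),$$
where an empty minimum is $+\infty$. Under the null hypothesis, Steps 1, 2 and 4 give $Z\le C_2\gamma$ for a universal $C_2$. In every population, (5) and (7) give $\Delta(R)\le4Z+C\gamma$.

The test rejects when $Z>C_2\gamma$. The failure probabilities from the batch sizes, (3), Lemma 2 and the medians sum to at most $0.05$. ∎

### A.4 Proof of Theorems 1(i) and 2(i)

If $L\ge1$, Lemma 6 applies and $h\le C\Lambda(\lambda)$. If $L=0$ and $d$ is large, then $\lambda>1$ and $\Lambda(\lambda)\ge c_0^2$, so the term $1/B$ in Lemma 3 is at most $C\Lambda(\lambda)/B$. In either case, one of the two tests detects
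$$C\Big(\sigma d^{-1/4}+\min\Big\{\sqrt{I/B},\ \frac{\Lambda(Bs^2\log d)}B\Big\}\Big).$$

Suppose that $\sigma d^{-1/4}\le\sqrt I$. If $\eta\ge d^{-1/2}$, then $B\asymp1/\eta$. Multiplying the argument of $\Lambda$ by a constant changes its value by at most a constant factor, so the display is at most $C\epsilon^*(I)$. If $\eta<d^{-1/2}$, then $B\asymp\sqrt d$. The bound $\Lambda(\lambda)\le C\sqrt\lambda/\log^2d$ shows that the display is at most $C\sigma d^{-1/4}\le C\epsilon^*(I)$.

If instead $\sigma d^{-1/4}>\sqrt I$, Result 1 gives $\Delta(R)\le\sqrt{2I}<2\epsilon^*(I)$. The alternative is then empty. ∎

## Appendix B. Proofs of the lower bounds

### B.1 A family of populations

Let $\mathbf x$ be uniform on $[0,1]$, with unitary values, and let
$$S_0(x)=\tfrac12+\tfrac{\sqrt I}4\big(\tfrac12-x\big).$$
Ranking by $S_0$ gives $r(x)=x$. For Theorem 1 we take $I=1$, in which case the constraint on the information is void.

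Choose $\rho_1\in R$ with $\rho_1\ge\rho_0$, a number $\rho_2\in(\rho_1,1]$, a mass $\beta\le\min\{\rho_0,\rho_2-\rho_1\}$, and an amplitude $a\le1/8$. Divide $(\rho_1,\rho_1+\beta]$ into $d-1$ equal segments. Given $u_1,\dots,u_{d-1}\in[-2a,2a]$, set
$$\pi=-u_i\ \text{ on segment }i,\qquad\pi=-2a\ \text{ on }(\rho_2,1],\qquad\pi=0\ \text{ elsewhere},$$
and let $S_1=S_0-\pi\in[0,1]$. The dictionary consists of the normalized indicators of the segments and of $(\rho_2,1]$. If $\rho_2=1$, we replace the last set by $[0,\rho_1]$.

At rate $\rho_1$, all targeted individuals have zero profit. Exchanging some of them for those with positive profit shows that
$$\Delta(R)\ge\frac\beta{d-1}\sum_i(u_i)_-.\tag{9}$$
Comparing $\mathbf y_t$ with a fair coin, and bounding relative entropy by the $\chi^2$ divergence, gives $I(\mathbf x;\mathbf y_t)\le4\|S_t-\frac12\|_2^2$. The constraint of Theorem 2 therefore holds whenever
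$$\|\pi\|_2^2\le I/10.\tag{10}$$

Consider an experiment of Poisson size with mean $100n$. It contains at least $n$ observations with probability at least $0.98$. Its segments are independent, and the data outside them do not depend on the $u_i$. On segment $i$, the likelihood ratio of $u$ against $0$ is the following product over treated individuals:
$$\mathcal L_u=\prod_j\Big(1+u\,\frac{\mathbf y_j-S_0(\mathbf x_j)}{S_0(\mathbf x_j)(1-S_0(\mathbf x_j))}\Big).$$
The generating function of the Poisson distribution gives
$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=e^{q_iuu'},\qquad q_i=100np\int_{\text{segment }i}\frac{dx}{S_0(1-S_0)}\le\frac{1000\beta}{\sigma^2}.\tag{11}$$

We draw the $u_i$ independently from a prior $\nu_0$ or $\nu_1$. Suppose that, with probability at least $0.98$, the first prior gives an allowed population with $\Delta(R)=0$, and the second an allowed population with $\Delta(R)\ge\epsilon$. If $\epsilon$ were detectable, the two resulting laws of the data would be at total variation distance at least $0.8$. It suffices to show that this distance is at most $1/2$.

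### B.2 Priors with matching moments

**Lemma 7.** *For every integer $k\ge1$, there are distributions $\nu_0$ on $[0,2a]$ and $\nu_1$ on $[-2a,2a]$ whose first $k$ moments agree. Their second moments are at most $Ca^2/k^4$, and $\nu_1\{u\le-ca/k^2\}\ge c$.*

*Proof.* Write $\varpi=3.14\ldots$, to avoid confusion with the profit. For $-4k<j\le4k$, let
$$\vartheta_j=\frac{\varpi j}{4k},\qquad\omega_j=\Big(\frac{\sin(k\vartheta_j/2)}{k\sin(\vartheta_j/2)}\Big)^6,\qquad u^{(j)}=a(\cos\vartheta_1-\cos\vartheta_j),$$
with $\omega_0=1$. The weights are the values of a trigonometric polynomial of degree $3(k-1)$, and $\omega_j\le(4/|j|)^6$ for $j\ne0$.

We have $\sum_j(-1)^je^{\mathrm il\vartheta_j}=0$ for integers $|l|<4k$. Hence $\sum_j(-1)^j\omega_jP(u^{(j)})=0$ for every polynomial $P$ of degree at most $k$.

Let $\nu_0$ and $\nu_1$ put mass proportional to $\omega_j$ on $u^{(j)}$, for odd and even $j$ respectively. Taking $P=1$ shows that the normalizing constants are equal, so the moments agree. These constants lie in $[1,C]$. The only negative point is $u^{(0)}\le-ca/k^2$, and it has weight $\omega_0=1$. Finally, $|u^{(j)}|\le Ca(1+j^2)/k^2$, which bounds the second moments. ∎

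### B.3 Proof of Theorems 1(ii) and 2(ii)

Fix $\rho^\circ\in R\cap[\rho_0,1-\rho_0]$. We treat the two terms of $\epsilon^*(I)$ separately. The larger of them is at least half of their sum.

*First term.* Take $\rho_1=\rho^\circ$, $\rho_2=1$, $\beta=\rho_0$ and $a=c_1\min\{\sqrt I,\sigma d^{-1/4}\}$, with $c_1$ a small constant. Let $\nu_0$ be the point mass at $0$, and let $\nu_1$ be uniform on $\{-a,a\}$.

Condition (10) holds under both priors, and the null hypothesis holds under $\nu_0$. Under $\nu_1$, (9) gives $\Delta(R)\ge\rho_0a/4$ with probability at least $0.99$, since $d$ is large. By (11), the $\chi^2$ divergence between the two laws of the data is
$$\prod_i\cosh(q_ia^2)-1\le\exp(Cda^4/\sigma^4)-1\le1.$$
Their total variation distance is thus at most $1/2$.

*Second term.* Assume $\eta>0$, and let $(\rho_1,\rho_2)$ be a longest gap. For Theorem 2, choose one with $0$ or $1$ as an endpoint. We may assume that $\rho_1\ge\rho^\circ$. Otherwise, we carry out the construction for $1-R$ and replace $\pi(x)$ by $-\pi(1-x)$, which preserves the bounds (9)–(11). Then $\rho_1\in R$, and $\rho_2=1$ in Theorem 2. Take
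$$\beta=\rho_0\eta,\qquad\lambda=\frac{\sigma^2\log d}\eta,\qquad k=\Big\lceil\frac{6\log d}{\log(e+\lambda)}\Big\rceil,\qquad a=c_1\min\big\{1,\sqrt\lambda,k^2\sqrt{I/\eta}\big\},$$
and use the priors of Lemma 7.

Under $\nu_0$, the profit equals its maximum on $[0,\rho_1]$ and its minimum on $(\rho_2,1]$. No rate of $R$ lies in the gap, so $\Delta(R)=0$. Under $\nu_1$, with probability at least $0.99$, a constant fraction of the $u_i$ are at most $-ca/k^2$. Then (9) gives
$$\Delta(R)\ge c\rho_0\eta a/k^2\ge c\rho_0\min\{\sqrt{\eta I},\ \eta\Lambda(\lambda)\}.$$
When $\rho_2=1$, the mean of $\|\pi\|_2^2$ under either prior is at most $C\eta a^2/k^4\le Cc_1^2I$. By Markov's inequality, (10) holds with probability at least $0.99$ when $c_1$ is small.

It remains to compare the two laws. By (11) and the matching moments, on each segment
$$\mathbb E_0\Big(\int\mathcal L_u\,d(\nu_1-\nu_0)\Big)^2=\sum_{l>k}\frac{q_i^l}{l!}\Big(\int u^l\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{l>k}\Big(\frac{4eq_ia^2}k\Big)^l.$$
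Since $q_i\le1000\log d/\lambda$, a small enough $c_1$ ensures that
$$\frac{4eq_ia^2}k\le Cc_1^2\,\frac{\min\{1,\lambda\}\log(e+\lambda)}\lambda\le\frac1{2\sqrt{e+\lambda}}.$$
The previous display is then at most $4(e+\lambda)^{-k/2}\le4d^{-3}$. Each segment contributes at most $d^{-3/2}$ to the total variation distance, so this distance is at most $d^{-1/2}\le1/2$. ∎

### B.4 Proof of Result 2

Use the first construction of Section B.3 with $\rho_1=\rho$, the given $a$, and independent uniform signs $u_i=\pm a$. The bound on $\Delta(\rho)$ was shown there, and the predictive approach has zero profit.

Fix all the signs except the $i$th. By (11), the two possible laws of the Poisson experiment are at total variation distance at most
$$\min\Big\{1,\sqrt{\sinh(q_ia^2)}\Big\}\le Ca/\sigma.$$
The same bound, with another constant, holds for $n$ observations, because the Poisson experiment contains them with probability at least $0.98$.

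The share of segment $i$ targeted by a learner lies in $[0,1]$, so its mean changes by at most $Ca/\sigma$ when the sign is flipped. The average profit from this segment is thus at most $\frac{\rho_0}{d-1}\,a\cdot Ca/\sigma$. Summing over the segments completes the proof. ∎

## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*.

Ascarza, E. (2018). Retention futility: Targeting high-risk customers might be ineffective. *Journal of Marketing Research* 55, 80–98.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89, 133–161.

Bastani, H., Bastani, O. and Chen, S. (2026). A hierarchy of policy learning problems. arXiv:2607.03385.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics* 12. arXiv:1702.03760.

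Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Devriendt, F., Berrevoets, J. and Verbeke, W. (2021). Why you should stop predicting customer churn and start using uplift models. *Information Sciences* 548, 497–515.

Fernández-Loría, C. and Provost, F. (2022). Causal classification: Treatment effect estimation vs. outcome prediction. *Journal of Machine Learning Research* 23(59), 1–35.

Gail, M. and Simon, R. (1985). Testing for qualitative interactions between treatment effects and patient subsets. *Biometrics* 41, 361–372.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30, 498–527.

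Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86, 591–616.

Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*. arXiv:1912.06111.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields* 150, 663–690.

Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

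Li, Z. and Brunskill, E. (2026). A statistical test for the benefits of personalizing interventions. arXiv:2607.08951.

Philipona, F. L., Mainetti, M., Efthimiou, O. and Salanti, G. (2026). Estimating heterogeneous treatment effects from randomised trials: a comparison of the risk modelling and treatment effect modelling approaches. arXiv:2609.21526.

Verhelst, T., Petit, R., Verbeke, W. and Bontempi, G. (2023). Uplift vs. predictive modeling: a theoretical analysis. arXiv:2309.12036.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.
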